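\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pf}{\emph{Proof}. }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Limits of Strong Consensus in Switching Multi-Agent Systems\\ with Multiplicative Measurement Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong (almost sure) consensus of $N\ge4$ continuous-time integrators is studied under the standard protocol with a constant gain $a>0$. Every measurement carries an independent white noise whose intensity is $\sigma$ times the distance between the two agents, and the topology switches deterministically and is uniformly jointly connected. For balanced topologies, Ni and Li obtained mean square and strong consensus when $a\sigma^2<N/(N-1)$. It is shown that this bound can hardly be improved, even if only strong consensus is required. For every $a\sigma^2\ge(N-2)/(N-3)$, there is a periodic sequence of undirected graphs under which any initial disagreement grows exponentially with probability one. Conversely, all undirected topologies of the above kind give strong consensus when $a\sigma^2\le N/(N-1)+1/(10N^2)$. Thus, for undirected switching, the worst-case strong threshold exceeds the mean square threshold by an amount of exact order $N^{-2}$. If unbalanced digraphs are admitted, the worst-case strong threshold is exactly $a\sigma^2=1$, and four agents suffice for almost sure divergence at any larger gain.
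\end{abstract}

\section{Introduction}

In the absence of noise, the usual consensus protocol for continuous-time integrators works with every positive gain, provided that the unions of the switching topologies over bounded time windows contain spanning trees \cite{Moreau,Ren}. Noise restricts the gain. In \cite{Ni}, Ni and Li let the intensity of each measurement noise be $\sigma$ times the distance between the two agents. For $N$ agents and jointly connected balanced topologies, they prove mean square and strong consensus if the gain $a$ satisfies
\begin{equation}\label{NL}
0<a\sigma^2<\frac{N}{N-1}.
\end{equation}
They also point out that balancedness is needed by their Lyapunov argument, although the noise-free theory does without it.

In \cite{LWZ}, Li, Wu and Zhang show that (\ref{NL}) is necessary for mean square consensus on a fixed undirected graph. For strong consensus, the available evidence suggests that (\ref{NL}) is conservative. The same paper gives a weaker, graph-dependent sufficient condition. It also shows that every positive gain works for two agents, and for connected networks with linear noise intensities in which the two directions of a link share one noise. Delays are added to the model in \cite{Zong}, with a gain bound that reduces to (\ref{NL}) when the delay vanishes. Moreover, Example 5.2 of \cite{Ni} reports consensus in a switching network with $N=4$ and $a\sigma^2=2$, well outside (\ref{NL}).

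This paper asks how far (\ref{NL}) can be relaxed if only strong consensus is wanted. We consider $N\ge4$ agents, independent noises, and deterministic, uniformly jointly connected switching. The results are the following.
\begin{enumerate}
\item If $a\sigma^2\ge (N-2)/(N-3)$, some periodic undirected topology makes the agents diverge almost surely (Theorem \ref{main}). In other words, a gain which is too large for the mean square consensus of $N-2$ agents is too large for the strong consensus of $N$ agents. This includes $N=4$, $a\sigma^2=2$.
\item Strong consensus persists beyond (\ref{NL}) by $1/(10N^2)$ for undirected topologies, and by $1/(5N^3)$ for balanced ones (Theorem \ref{lower}). For undirected topologies, this matches the first result in order.
\item If balancedness is dropped, strong consensus holds for all topologies if and only if $a\sigma^2\le1$ (Theorem \ref{directed}). Hence the theorem of \cite{Ni} is false without balancedness, even in the almost sure sense.
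\end{enumerate}

A second moment may grow through rare events while almost every path converges, so the first result needs a mechanism that makes such events typical. The closest earlier idea is due to Wang and Elia \cite{Wang}. In an averaging model with fading links, delays and additive noise, they find that mean square instability makes the agents jump collectively, and perform a L\'evy flight in a special case. We use this effect as a tool. A group which is not mean square stable can still be brought to agreement, but its agreed value has infinite variance. Very short contacts with an outside agent then move the whole group, while that agent stays almost at rest. With two outside agents, this motion can be used to enlarge the distance between them again and again.

Section \ref{s2} describes the model. Sections \ref{s3}, \ref{s4} and \ref{s5} prove the three results in turn. Two examples are discussed in Section \ref{s6}, and Section \ref{s7} lists what remains open.

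\section{Problem formulation}\label{s2}

Consider agents $1,\dots,N$ with states $x_i(t)\in\mathbb R$. The topology at time $t$ is an unweighted digraph $G(t)$ without loops. An edge $(j,i)$ means that agent $i$ measures agent $j$, and we then write $j\in\mathcal N_i(t)$. An undirected edge is a pair of opposite edges. A digraph is balanced if every node has equal in-degree and out-degree. Throughout, $G(\cdot)$ is deterministic and switches finitely often on bounded intervals. Uniform joint connectivity means the following.

\medskip
(\textbf{A}). There are $T,\tau>0$ and $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\le T$ such that, for each $k$, the edges which are present for a total time of at least $\tau$ in $[t_k,t_{k+1})$ contain a directed spanning tree.
\medskip

As in \cite{Ni}, agent $i$ receives $x_j+\sigma_{ji}|x_j-x_i|\xi_{ji}$ from agent $j$, where the $\xi_{ji}$ are independent standard white noises. With the gain $a>0$, the closed loop is the It\^o equation
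\[
dx_i=a\sum_{j\in\mathcal N_i(t)}\big[(x_j-x_i)\,dt+\sigma_{ji}|x_j-x_i|\,dW_{ji}\big].
\]
\emph{Strong consensus} holds if, for every $x(0)$, all states converge almost surely to a common finite random variable.

By L\'evy's characterization, multiplying $dW_{ji}$ by the sign of $x_j-x_i$ (taken to be $1$ at zero) again gives independent Brownian motions. After also rescaling time by $a$, which preserves (A), we may therefore work with the linear equation
\begin{equation}\label{sde}
dx_i=\sum_{j\in\mathcal N_i(t)}(x_j-x_i)\big(dt+\sqrt{\theta_{ji}}\,dW_{ji}\big),\qquad \theta_{ji}=a\sigma_{ji}^2 .
\end{equation}
Unless stated otherwise, $\sigma_{ji}=\sigma$ for all edges, and $\theta=a\sigma^2$.

\begin{definition}
The critical gain $\theta_N^{\rm u}$ is the infimum of those $\theta>0$ for which strong consensus fails under some undirected $G(\cdot)$ satisfying (A). The numbers $\theta_N^{\rm b}$ and $\theta_N^{\rm d}$ are defined likewise for balanced and for arbitrary digraphs.
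\end{definition}

Let $\mathbf 1=(1,\dots,1)^T$, and let $|x|_*$ be the Euclidean distance from $x$ to $\mathbb R\mathbf 1$. For balanced topologies, It\^o's formula gives
\[
\frac{d}{dt}E|x|_*^2=\Big(\theta\,\frac{N-1}{N}-1\Big)\,E\sum_i\sum_{j\in\mathcal N_i(t)}(x_j-x_i)^2 .
\]
So mean square consensus is impossible on these topologies when $\theta\ge N/(N-1)$.

A \emph{schedule} is a finite list of graphs with positive durations. We identify it with the random fundamental matrix $A$ of (\ref{sde}) at its final time. Then $A\mathbf 1=\mathbf 1$, the matrix $A$ is invertible, and concatenating schedules multiplies independent matrices. We write $\|A\|_*$ for the operator norm induced by $|\cdot|_*$. The fundamental matrix and its inverse solve linear equations with bounded coefficients. Hence the suprema of their norms over an interval of length $T$ have moments of all orders, with bounds that do not depend on the topology. The letters $c,C$ denote positive constants which may change from line to line, and $\Rightarrow$ denotes convergence in law.

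\begin{lemma}\label{BC}
Assume (A). Suppose that, for some $r>0$ and $q\in(0,1)$, every solution satisfies $E|x(t_k)|_*^r=O(q^k)$. Then strong consensus holds.
\end{lemma}

\pf Let $A(t)$ be the fundamental matrix started at $t_k$. Since it fixes $\mathbf 1$, we have $|x(t)-x(t_k)|\le\|A(t)-I\|\,|x(t_k)|_*$. By independence, the supremum of the left side over $[t_k,t_{k+1}]$ has $r$-th moment $O(q^k)$. By the Markov inequality and the Borel--Cantelli lemma, these suprema and $|x(t_k)|_*$ decay geometrically almost surely. Thus $x(t)$ converges to a point of $\mathbb R\mathbf 1$. \epf

\section{Networks with Undirected Switching Topology}\label{s3}

We first reduce almost sure divergence to a statement about finite schedules.

\begin{lemma}\label{periodic}
Suppose that $E\log\|A\|_*$ is unbounded above on a family of schedules for $n\le N$ agents. Then the family contains a schedule $A$ with the following property. If the complete graph on $N$ agents is used for one unit of time, then $A$ is used with the other agents isolated, and this is repeated with period $T$, then
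\begin{equation}\label{div}
\liminf_{t\to\infty}\frac1t\log|x(t)|_*\ge\frac1T\quad\text{a.s., for every }x(0)\notin\mathbb R\mathbf 1 .
\end{equation}
\end{lemma}

\pf Adding isolated agents does not decrease $\|A\|_*$, as is seen by extending a vector with zero sum by zeros. So we may take $n=N$. Let $B$ be the matrix of the complete graph at time $1$. We claim that, for some $C_0$ and all unit vectors $b\perp\mathbf 1$,
\begin{equation}\label{anti}
E\log|b^TBx|\ge\log|x|_*-C_0 .
\end{equation}
Start (\ref{sde}) on the complete graph from $x$, with $|x|_*=1$. Let $0<h<1$ and $\rho=|x(1-h)|_*$. Condition on the past up to time $1-h$, and freeze the diffusion coefficients at that time. Then $b^Tx(1)$ is a Gaussian variable plus a remainder whose mean absolute value is at most $Ch\rho$. The Gaussian variable has variance
\[
\theta h\sum_i b_i^2\sum_j\big(x_j(1-h)-x_i(1-h)\big)^2\ge\theta h\rho^2 .
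\]
Hence $P(|b^Tx(1)|\le h^{3/4}\rho)\le Ch^{1/4}$. Also $P(\rho\le h^{1/4})\le h^{1/4}E\rho^{-1}\le Ch^{1/4}$. Thus $P(|b^Tx(1)|\le h)\le Ch^{1/4}$, and (\ref{anti}) follows by integration.

Choose $A$ with $E\log\|A\|_*\ge C_0+1$. Given $A$, let $b$ be a top right singular vector of the map induced by $A$ on $\mathbf 1^\perp$. Then $|ABx|_*\ge\|A\|_*|b^TBx|$, and (\ref{anti}) gives $E\log|ABx|_*\ge\log|x|_*+1$. So the increment of $\log|x|_*$ over each period has conditional mean at least $1$. The oscillations of $\log|x|_*$ within the periods are dominated by i.i.d.\ square integrable variables. The strong law for martingale differences now gives (\ref{div}). \epf

The required schedules are obtained by successive approximations. Fix a family of allowed graphs. In this section, it consists of the graphs with one undirected edge.

\begin{definition}
Let $H$ be a subspace of the state space. A random linear map defined on $H$ is called attainable if it is the limit in law of the restrictions to $H$ of schedules made of allowed graphs.
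\end{definition}

Limits in law of attainable maps are attainable. If $A:H\to H'$ and $B$, defined on $H'$, are independent and attainable, then so is $BA$. Indeed, for approximating schedules, $B_kA_n|_H\Rightarrow B_kA$ as $n\to\infty$, and $B_kA\Rightarrow BA$ as $k\to\infty$. An agent which is isolated in all the schedules involved remains isolated under these operations. All compositions below are compositions of independent maps.

We use the following case of the stability theorem for stochastic differential equations; see \cite[Theorem 5.4]{KP} and \cite[Sections VI.6, VII.3 and IX.6]{JS}.

\begin{lemma}\label{KP}
Let $Z$ be a matrix-valued L\'evy process. Assume one of the following.

(i) $Z^n_t=\sum_{j\le nt}\Delta_{nj}$, the matrices $\Delta_{n1},\Delta_{n2},\dots$ are i.i.d.\ for each $n$, and $Z^n_1\Rightarrow Z_1$.

(ii) The $Z^n$ are semimartingales with independent symmetric increments, and $Z^n\Rightarrow Z$ in the Skorokhod topology.

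\noindent Then the solutions of $dX^n=dZ^n\,X^n_-$ and $dX=dZ\,X_-$ started at $I$ satisfy $X^n_t\Rightarrow X_t$ for each $t$.
\end{lemma}

The uniform tightness needed in that theorem holds because the truncated drifts are bounded multiples of $\lfloor nt\rfloor/n$ in (i), and vanish in (ii). In case (i), $X^n_t$ is the ordered product of the matrices $I+\Delta_{nj}$, $j\le nt$.

For the rest of this section, let $\theta>1$, and define
\[
d_k=k-\theta(k-1),\qquad m=\min\{k\ge1:d_k\le0\}.
\]
Thus $m\ge2$ is the smallest number of agents for which (\ref{NL}) fails. The next lemma shows that up to $m$ agents can still be merged. Its proof identifies a limit law by time reversal, a device familiar from the theory of perpetuities \cite{Dufresne}.

\begin{lemma}\label{merge}
For $1\le k\le m$ there is a random variable $Y_k$ such that the merging map
\[
(z,\dots,z,u)\in\mathbb R^k\ \longmapsto\ \big(z+Y_k(u-z)\big)\mathbf 1
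\]
is attainable with $k$ agents. We have $EY_k=1/k$, and $EY_k^2=1/(kd_k)$ if $k<m$. For $k\ge2$, $Y_k$ has a bounded density which is asymptotic to $c_k^\pm|y|^{-1-p_k}$ as $y\to\pm\infty$, with $c_k^\pm>0$. Here $p_k>2$ for $k<m$, and $1<p_m\le2$.
\end{lemma}

\pf Take $Y_1=1$. Suppose that the statement holds for some $k<m$, and put $s_k=1/(kd_k)$. Let agents $1,\dots,k$ have state $z$, and let agent $k+1$ have state $u$. Connect agents $k$ and $k+1$ for a time $\delta$. Their states become $z+\eta_1(u-z)$ and $u+\eta_2(z-u)$, where
\[
\eta_l=\int_0^\delta e^{-(2+\theta)t-\sqrt\theta(W_1(t)+W_2(t))}\big(dt+\sqrt\theta\,dW_l(t)\big),\qquad l=1,2 .
\]
Consequently, as $\delta\to0$,
\begin{equation}\label{eta}
\eta_l=\delta+\sqrt\theta\,W_l(\delta)+r_l,\qquad |Er_l|+Er_l^2=O(\delta^2).
\end{equation}
Now merge the first $k$ agents. The combined effect on $(z,u)^T$ is the attainable map
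\begin{equation}\label{step}
I+Y_k\eta_1J_1+\eta_2J_2,\qquad
J_1=\begin{pmatrix}-1&1\\0&0\end{pmatrix},\quad J_2=\begin{pmatrix}0&0\\1&-1\end{pmatrix}.
\end{equation}
Repeat this step $\lfloor nt\rfloor$ times with $\delta=1/n$. By (\ref{eta}) and the central limit theorem, Lemma \ref{KP}(i) applies with
\[
Z_t=\big(t/k+\sqrt{\theta s_k}\,W_1(t)\big)J_1+\big(t+\sqrt\theta\,W_2(t)\big)J_2 .
\]
Thus $X_t$ is attainable. It multiplies $u-z$ by a geometric Brownian motion which tends to zero as $t\to\infty$. It remains to find the limit of the first row of $X_t$.

Reversing the order of i.i.d.\ factors does not change the law of their product. Hence $X_t$ has the law of the solution of $d\tilde X=\tilde X\,dZ$, $\tilde X_0=I$, at time $t$. The first row of $\tilde X_t$ is $(1-y_t,y_t)$, where
\[
dy=(1-y)\big(dt/k+\sqrt{\theta s_k}\,dW_1\big)-y\big(dt+\sqrt\theta\,dW_2\big).
\]
This diffusion has drift $b(y)=(1-(k+1)y)/k$ and squared diffusion coefficient $q(y)=\theta(s_k(1-y)^2+y^2)>0$. Its scale density grows at both infinities, and its speed density is
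\[
f(y)=\frac{C}{q(y)}\exp\int_0^y\frac{2b}{q}\ \sim\ c^\pm|y|^{-1-p_{k+1}},\qquad p_{k+1}=1+\frac{2(k+1)}{k\theta(1+s_k)} .
\]
It is therefore positive recurrent, and $y_t$ converges in law to a variable $Y_{k+1}$ with the normalized density $f$. This proves attainability for $k+1$ agents.

A direct calculation gives
\begin{equation}\label{alg}
2(k+1)-k\theta(1+s_k)=\frac{d_{k+1}(d_k+k)}{d_k}.
\end{equation}
So $p_{k+1}-2$ has the sign of $d_{k+1}$. Integrating $(qf)'=2bf$ gives $EY_{k+1}=1/(k+1)$. If $d_{k+1}>0$, integrating the same identity against $y$ gives $\int(2yb+q)f=0$. By (\ref{alg}), this reads
\[
\frac{d_{k+1}(d_k+k)}{d_k}\,EY_{k+1}^2=\frac{2}{k+1}+\frac{\theta(k-1)}{(k+1)d_k}=\frac{d_k+k}{(k+1)d_k},
\]
which finishes the induction. \epf

For $1<p\le2$, let $L$ be the symmetric stable process with $Ee^{i\lambda L_t}=e^{-t|\lambda|^p}$, and let $R$ solve
\[
dR_t=R_{t-}\,dL_t,\qquad R_0=1 .
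\]
We shall need the classical integral
\begin{equation}\label{cot}
\int_0^\infty\frac{\log|1-y^2|}{y^{1+s}}\,dy=\frac\pi s\cot\frac{\pi s}{2},\qquad 0<s<2,
\end{equation}
which is positive for $s<1$ and negative for $s>1$. The process $\log|R_t|$ is an integrable L\'evy process. Its mean at time $1$ is $-1$ if $p=2$, and is a positive multiple of (\ref{cot}) with $s=p$ if $p<2$. Hence $R_t\to0$ almost surely.

Since $Y_m$ has infinite variance, a group of $m$ agents can be moved by an agent which does not move itself, although all edges are undirected.

\begin{lemma}\label{free}
Let $m$ agents have the common state $z$, and let one further agent have state $u$. With $p=p_m$, the map $(z,u)\mapsto(u+R_t(z-u),\,u)$ is attainable for every $t\ge0$.
\end{lemma}

\pf Let $\xi$ be a standard normal variable independent of $Y_m$. The variable $\sqrt\theta\,\xi Y_m$ is symmetric. By Lemma \ref{merge} and dominated convergence, its tail probability is asymptotic to $cy^{-p}$. By the generalized central limit theorem \cite[Section XVII.5]{Feller}, the sum of $n$ independent copies, divided by a suitable $b_n$, converges in law to $L_1$. Here $b_n$ has order $n^{1/p}$ if $p<2$, and order $\sqrt{n\log n}$ if $p=2$.

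Repeat (\ref{step}) with $k=m$ and $\delta=b_n^{-2}$. In both cases $n\delta\to0$. By (\ref{eta}), the sum of $n$ copies of $\eta_2$ tends to zero in $L^1$. So does the sum of $n$ copies of $Y_m(\delta+r_1)$, because $E|Y_m|<\infty$. The sum of $n$ copies of $\sqrt\theta\,Y_mW_1(\delta)$ converges in law to $L_1$. Lemma \ref{KP}(i) applies with $Z=LJ_1$, that is, with $du=0$ and $dz=(u-z_-)\,dL$. The symmetry of $L$ gives the assertion. \epf

Next, consider a group of agents together with two \emph{outer} agents. Let $H$ be the three-dimensional space of states that are constant on the group. Write $z$ for the state of the group, and $u,v$ for the outer states. We use three kinds of moves, in which the coordinates not mentioned are unchanged:
\begin{align*}
\text{(M1)}\quad& z'=u+R_t(z-u),\\
\text{(M2)}\quad& z'=v+R_t(z-v),\\
\text{(M3)}\quad& u'=u+\alpha(z-u),\qquad z'=z+\beta(u'-z).
\end{align*}
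Here $t\ge0$ is arbitrary, $\alpha$ has the law of $Y_2$, and $\beta$ is independent of $\alpha$ with $\log|1-\beta|$ integrable. The following lemma holds for any family of allowed graphs.

\begin{lemma}\label{three}
Suppose that, for some $p\in(1,2]$ and some such $\beta$, each of these moves is attainable on $H$ by schedules which leave one of the outer agents isolated. Then $E\log\|A\|_*$ is unbounded above over the schedules $A$.
\end{lemma}

\pf \emph{Step 1: from moves to schedules.} Convergence in law alone does not control expected logarithms, and this is where the isolated agent is used. The moves fix $\mathbf 1$ and have determinant $R_t$ or $(1-\alpha)(1-\beta)$. So every finite product $X$ of moves is invertible on $H$, and $\log\|X\|_*$ and $\log\|X^{-1}\|_*$ are integrable. Put
\[
\Gamma(X)=\sup_BE\log\|BX\|_* ,
\]
where $B$ runs over the schedules, including the empty one.

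Let $M$ be a move, and let $A_n|_H\Rightarrow M$ as in the hypothesis. The coordinate vector $e\in H$ of the isolated agent satisfies $A_ne=e$. Applying $BA_nX$ to $X^{-1}e$, we get
\[
\log\|BA_nX\|_*\ge-\log\|B^{-1}\|_*-\log\|X^{-1}\|_* .
\]
The right side is integrable and does not depend on $n$. Fatou's lemma for convergence in law gives
\[
E\log\|BMX\|_*\le\liminf_nE\log\|BA_nX\|_*\le\Gamma(X).
\]
Hence $\Gamma(MX)\le\Gamma(X)$. By induction, $E\log\|X\|_*\le\sup_BE\log\|B\|_*$ for every finite product $X$ of moves. Since $|x|_*\ge|v-u|/\sqrt2$, it suffices to make $E\log|v-u|$ arbitrarily large by a deterministic list of moves, starting from $(z,u,v)=(0,0,1)$.

\emph{Step 2: the relative position of the group.} Let $w=(z-u)/(v-u)$. Moves (M1) and (M2) preserve $v-u$, and send $w$ to $R_tw$ and to $1+R_t(w-1)$, respectively. Move (M3) multiplies $v-u$ by $1-\alpha w$, which is almost surely nonzero. It therefore adds $Eh(w)$ to $E\log|v-u|$, where
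\[
h(w)=E\log|1-\alpha w|\qquad(w\in\mathbb R).
\]
The density of $\alpha$ is at most $C/|y|$. Thus $P(|1-\alpha w|\le\varepsilon)\le4C\varepsilon$ for all real $w$ and all $\varepsilon\le1/2$. Together with $E|\alpha|<\infty$, this shows that $h$ is continuous and bounded below.

Fix $\kappa>0$, and alternate (M1) with time $1/n$ and (M2) with time $\kappa/n$. This amounts to running independent copies $L_t$ and $L'_{\kappa t}$ on two continuous clocks which advance alternately and converge uniformly to $t$. The two copies have no common jumps, so the driving processes converge jointly in the Skorokhod topology. Write affine maps as $2\times2$ matrices. By Lemma \ref{KP}(ii), the law of $w$ after $\lfloor nt\rfloor$ alternations converges to that of the solution of
\begin{equation}\label{shape}
dw_t=w_{t-}\,dL_t+(w_{t-}-1)\,dL'_{\kappa t}.
\end{equation}

Put $\varrho_\kappa(w)=|w|^p+\kappa|w-1|^p$, which is bounded away from zero. For each real $\lambda$, the process
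\[
\exp\Big(i\lambda w_t+|\lambda|^p\int_0^t\varrho_\kappa(w_s)\,ds\Big)
\]
is a local martingale. Hence $w$, run on the inverse of the clock $\int\varrho_\kappa(w_s)ds$, is a symmetric $p$-stable process. Equivalently, $w$ is the time change of a symmetric stable process by the additive functional with density $1/\varrho_\kappa$. Such a time change is symmetric with respect to $dw/\varrho_\kappa(w)$; see \cite[Theorem 5.2.2]{CF} and \cite[Section 1]{CW}. This measure is finite because $p>1$, and (\ref{shape}) does not explode. Its normalization $\pi_\kappa$ is therefore an invariant probability measure.

Two solutions of (\ref{shape}) with the same noises differ by their initial difference times a copy of $R_{(1+\kappa)t}$, which tends to zero. So $w_t\Rightarrow\pi_\kappa$ from every initial law. Let $w^\kappa$ have law $\pi_\kappa$ and be independent of $R$. After appending one more move (M1), we conclude the following. Whatever the initial law of $w$, finitely many moves (M1) and (M2) bring it arbitrarily close, in the weak topology, to the law of $R_tw^\kappa$.

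\emph{Step 3: a position which enlarges the gap.} We show that $g=Eh(R_tw^\kappa)>0$ for suitable $t$ and $\kappa$.

If $p<2$, take $t=0$. The function $|y|^{-p}\log|1-y|$ is integrable on $\mathbb R$, and $1/\varrho_\kappa(w)\le|w|^{-p}$. By dominated convergence, Fubini's theorem and the substitution $y=\alpha w$,
\[
\lim_{\kappa\to0}\int_{\mathbb R}\frac{h(w)}{\varrho_\kappa(w)}\,dw
=E|\alpha|^{p-1}\int_0^\infty\frac{\log|1-y^2|}{y^{p}}\,dy .
\]
This is positive by (\ref{cot}) with $s=p-1$. So $g>0$ for small $\kappa$.

If $p=2$, take $t=1$, and put $\varepsilon=\kappa/(1+\kappa)$. Then $\pi_\kappa$ is the Cauchy law with center $\varepsilon$ and scale $\sqrt{\varepsilon(1-\varepsilon)}$. For real $b$, the Poisson integral formula gives
\[
E\log|1-bw^\kappa|=\log\Big|1-b\big(\varepsilon+i\sqrt{\varepsilon(1-\varepsilon)}\big)\Big|=\tfrac12\log\big(1-\varepsilon+\varepsilon(1-b)^2\big).
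\]
The last expression is at least $-\varepsilon$ when $\varepsilon\le1/2$. Substitute $b=\alpha R_1$, for which $Eb=1/2$ and $Eb^2\ge e^2/4>1$. By Fatou's lemma,
\[
\liminf_{\kappa\to0}\frac{2g}{\varepsilon}\ge E(1-b)^2-1=Eb^2-1>0 .
\]
Again $g>0$ for small $\kappa$.

Fix such $t$ and $\kappa$. As $h$ is continuous and bounded below, Step 2 allows us to reach $Eh(w)\ge g/2$ from any law of $w$, without changing $v-u$. Move (M3) then increases $E\log|v-u|$ by at least $g/2$. This round can be repeated indefinitely. The moves in each round depend only on the current law of $w$, so the list of moves is deterministic. \epf

\begin{theorem}\label{main}
Let $N\ge4$ and $a\sigma^2\ge\frac{N-2}{N-3}$. There is a deterministic periodic topology satisfying (A), each graph of which is complete or has a single undirected edge, such that for some $\lambda>0$
\[
\liminf_{t\to\infty}\frac1t\log|x(t)|_*\ge\lambda\quad\text{a.s., for every }x(0)\notin\mathbb R\mathbf 1 .
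\]
\end{theorem}

\pf The assumption says that $m\le N-2$. Take a group of $m$ agents and two outer agents. Lemma \ref{free} provides (M1) with the agent in state $v$ isolated, and (M2) with the agent in state $u$ isolated. For (M3), merge the agent in state $u$ with one member of the group, by Lemma \ref{merge} with $k=2$. Then merge the group, by Lemma \ref{merge} with $k=m$. This leaves the other outer agent isolated and gives $\beta=Y_m$. The variable $\log|1-Y_m|$ is integrable, since $Y_m$ has a bounded density and a finite mean. Now apply Lemmas \ref{three} and \ref{periodic}. The resulting topology satisfies (A), because the complete graph occurs in every period. \epf

\begin{remark}\label{complete}
At $\theta=(N-2)/(N-3)$, the divergence is caused by the switching. A single undirected edge brings its two agents together almost surely at any gain. On the complete graph, let $y$ be the projection of $x$ onto $\mathbf 1^\perp$. The drift of $\log|y|^2$ equals
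\[
2N\Big[\theta\Big(1-\frac2N-\frac{\sum_iy_i^4}{|y|^4}\Big)-1\Big]\le2N\Big[\theta\Big(1-\frac3N\Big)-1\Big],
\]
and its diffusion coefficient is bounded. So the complete graph alone gives strong consensus for all $\theta<N/(N-3)$.
\end{remark}

\begin{remark}
The topology in Theorem \ref{main} has a positive dwell time, as required in \cite{Ni}. Its dwell time and period depend on $N$, $a$ and $\sigma$, and the proof gives no explicit bounds on them.
\end{remark}

\section{Networks with Balanced Switching Topology}\label{s4}

Theorem \ref{main} leaves room of order $N^{-2}$ above (\ref{NL}). We now show that a fixed fraction of this room is available for undirected topologies. Every balanced digraph is an edge-disjoint union of directed cycles of length at most $N$. For an undirected graph, cycles of length $2$ suffice.

The function $\log|x|_*^2$ is not a suitable Lyapunov function. Beyond (\ref{NL}), its drift is positive whenever all active agents are close to the average. Following the usual approach to linear stochastic equations \cite{Khas}, we add a bounded correction which depends only on the direction of the disagreement.

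\begin{theorem}\label{lower}
Assume (A), and let $N,\ell\ge2$. Suppose that every $G(t)$ is an edge-disjoint union of directed cycles of length at most $\ell$. The intensities $\sigma_{ji}$ may be unequal. Strong consensus holds if
\[
a\max_{i,j}\sigma_{ji}^2\le\bar\theta\equiv\frac N{N-1}+\frac1{5\ell N^2}.
\]
\end{theorem}

\pf We may assume $x(0)\notin\mathbb R\mathbf 1$. Then $x(t)\notin\mathbb R\mathbf 1$ for all $t$, since the fundamental matrix is invertible. Put $\nu=1/N$, $y_i=x_i-\nu\sum_jx_j$, $V_r=\sum_iy_i^r$, and
\[
F(x)=\log V_2-\gamma\frac{V_4}{V_2^2},\qquad\gamma=\frac1{14\ell}.
\]
For an edge $(j,i)$, write $e_{ji}=y_j-y_i$. Let $S=\sum e_{ji}^2$, the sum being over the edges of $G(t)$, and let $\mathcal L$ be the generator of (\ref{sde}). We claim that
\begin{equation}\label{LF}
\mathcal LF=\sum_{(j,i)}\Big(e_{ji}\,\partial_iF+\frac{\theta_{ji}}2e_{ji}^2\,\partial_i^2F\Big)\le-3\gamma\nu^3\frac S{V_2},
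\end{equation}
where $\partial_i=\partial/\partial x_i$.

By homogeneity, we may take $V_2=1$. Let $\Lambda=1+2\gamma V_4\in[1,15/14]$. Differentiation gives
\begin{align*}
\partial_iF&=2\Lambda y_i-4\gamma(y_i^3-\nu V_3),\\
\tfrac12\partial_i^2F&=\Lambda(1-\nu)-2y_i^2-\gamma\big[6\nu^2+6(1-2\nu)y_i^2+12V_4y_i^2-16y_i^4+16\nu V_3y_i\big].
\end{align*}
We have $16y_i^2-12V_4\le16y_i^2-12y_i^4\le16/3$. Since $|V_3|\le1$, we also have $16\nu|V_3y_i|\le3\nu^2+\frac{64}3y_i^2$. As $80\gamma/3<1$, it follows that
\begin{equation}\label{second}
\tfrac12\partial_i^2F\le\Lambda(1-\nu)-3\gamma\nu^2-y_i^2 .
\end{equation}

Now sum over the edges of one cycle. The differences $y_j^r-y_i^r$ telescope for $r=1,2,4$, so
\[
\sum e_{ji}=0,\qquad\sum2y_ie_{ji}=-\sum e_{ji}^2,\qquad-\sum4y_i^3e_{ji}=\sum e_{ji}^2(6y_i^2+4y_ie_{ji}+e_{ji}^2).
\]
The second identity and the Cauchy--Schwarz inequality give
\[
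\sum e_{ji}^4\le\Big(\sum e_{ji}^2\Big)^2\le4\ell\sum y_i^2e_{ji}^2 .
\]
Using $4y_ie_{ji}\le4y_i^2+e_{ji}^2$, we obtain
\begin{equation}\label{first}
\sum e_{ji}\,\partial_iF\le\sum e_{ji}^2\big[-\Lambda+(10+8\ell)\gamma y_i^2\big]\le\sum e_{ji}^2\big[-\Lambda+\tfrac{13}{14}y_i^2\big].
\end{equation}
By (\ref{second}) and (\ref{first}), $\mathcal LF\le\sum_{(j,i)}e_{ji}^2\,\phi_i(\theta_{ji})$, where
\[
\phi_i(\vartheta)=-\Lambda+\tfrac{13}{14}y_i^2+\vartheta\big[\Lambda(1-\nu)-3\gamma\nu^2-y_i^2\big].
\]
This function is affine in $\vartheta$, and $\phi_i(0)\le-1/14\le-3\gamma\nu^3$. Since $\bar\theta>1$,
\[
\phi_i(\bar\theta)\le\Lambda\big(\bar\theta(1-\nu)-1\big)-3\gamma\nu^2\le\frac{15}{14}\cdot\frac{(1-\nu)\nu^2}{5\ell}-3\gamma\nu^2=-3\gamma\nu^3 .
\]
This proves (\ref{LF}).

The quadratic variation of $F(x(t))$ grows at a rate of at most $CS/V_2$. Hence, for a sufficiently small $s>0$, the function $U=e^{sF}$ satisfies
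\begin{equation}\label{LU}
\mathcal LU\le-c\,US/V_2,\qquad e^{-s\gamma}V_2^s\le U\le V_2^s .
\end{equation}

It remains to use (A). Condition on the past up to $t_k$, and normalize so that $|x(t_k)|_*=1$. Two states then differ by at least $N^{-1/2}$. So some edge of the spanning tree in (A) has $|e_{ji}(t_k)|\ge\varepsilon\equiv N^{-3/2}$. Let $\rho$ be the first time after $t_k$ at which $|x(t)-x(t_k)|=\varepsilon/4$, or $t_{k+1}$ if that is earlier. Put $J=\int_{t_k}^\rho S\,dt$. If $\rho=t_{k+1}$, then $J\ge\tau\varepsilon^2/4$. Otherwise $|x(\rho)-x(t_k)|^2=\varepsilon^2/16$. By (\ref{sde}), the Cauchy--Schwarz inequality and the It\^o isometry, $E|x(\rho)-x(t_k)|^2\le C\,EJ$. Therefore
\[
1\le\Big(\frac4{\tau\varepsilon^2}+\frac{16C}{\varepsilon^2}\Big)EJ .
\]
Before time $\rho$ we have $1/2\le V_2\le2$. It\^o's formula, localization and (\ref{LU}) now give $EU(x(t_{k+1}))\le q\,U(x(t_k))$, with $q<1$ independent of $k$ and of the state. By homogeneity, $E|x(t_k)|_*^{2s}=O(q^k)$, and Lemma \ref{BC} applies. \epf

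Theorem \ref{main} and Theorem \ref{lower}, with $\ell=2$ and $\ell=N$, give the following bounds.

\begin{corollary}\label{cor}
For every $N\ge4$,
\[
\frac1{10N^2}\le\theta_N^{\rm u}-\frac N{N-1}\le\frac2{(N-1)(N-3)},\qquad
\frac1{5N^3}\le\theta_N^{\rm b}-\frac N{N-1}\le\frac2{(N-1)(N-3)} .
\]
\end{corollary}

\section{Networks with Unbalanced Switching Topology}\label{s5}

In Section \ref{s3}, the size of the group tends to infinity as $\theta\downarrow1$. When one-way edges are allowed, a group of two agents can play the same role for every $\theta>1$.

\begin{theorem}\label{directed}
Let $N\ge4$. Strong consensus holds under all deterministic directed topologies satisfying (A) if and only if $a\sigma^2\le1$. In particular, $\theta_N^{\rm d}=1$. If $a\sigma^2>1$, some periodic topology satisfying (A) gives the almost sure exponential divergence of Theorem \ref{main}.
\end{theorem}

\pf \emph{Necessity.} Let $\theta>1$, and allow the graphs with one directed or one undirected edge. If agent $i$ alone measures agent $j$ for a time $s$, then $x_j$ is unchanged, and $x_i-x_j$ is multiplied by
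\[
K_s=e^{-(1+\theta/2)s-\sqrt\theta\,W(s)},\qquad EK_s=e^{-s},\qquad EK_s^2=e^{(\theta-2)s}.
\]
Letting $s\to\infty$ shows that it is attainable for one agent to copy the state of another.

Let the group be $\{1,2\}$. Let agent 1 measure the outer agent in state $u$ for a time $\delta$, and then measure agent 2 for a time $s$. After that, let agent 2 copy agent 1. The outer states are unchanged, and
\[
z'=z+K_s(1-K'_\delta)(u-z),
\]
where $K'$ is an independent copy of $K$. Fix $s$, and repeat this step with $\delta=2e^{(2-\theta)s}/(\theta n)$. The variable $1-K'_\delta$ has an expansion of the form (\ref{eta}). By the central limit theorem and Lemma \ref{KP}(i), the solution maps of
\[
dz=(u-z)\Big(\frac2\theta e^{(1-\theta)s}\,dt+\sqrt2\,dW\Big)
\]
are attainable. Since $\theta>1$, the drift vanishes as $s\to\infty$. This gives (M1) with $p=2$, and (M2) is obtained in the same way.

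For (M3), merge agent 1 with the agent in state $u$, by Lemma \ref{merge} with $k=2$. Then let agent 1 copy agent 2, which gives $\beta=0$. Each move leaves an outer agent isolated. Lemmas \ref{three} and \ref{periodic} yield the required periodic topology.

\emph{Sufficiency.} Let $\theta\le1$. We use a comparison in the spirit of the duality between the voter model and coalescing random walks \cite{Liggett}. Put $D_{ij}=E(x_i-x_j)^2$. Since
\[
2(x_i-x_j)(x_l-x_i)=(x_l-x_j)^2-(x_i-x_j)^2-(x_l-x_i)^2,
\]
It\^o's formula gives, for $i\ne j$,
\[
\dot D_{ij}\le\sum_{l\in\mathcal N_i(t)}(D_{lj}-D_{ij})+\sum_{l\in\mathcal N_j(t)}(D_{il}-D_{ij}).
\]
Hence $\bar D=\max_{i,j}D_{ij}$ is nonincreasing. Fix $k$, and for $t\ge t_k$ let
\[
Q_{ij}(t)=e^{2N(t-t_k)}\big(\bar D(t_k)-D_{ij}(t)\big)\ge0 .
\]
These functions are nondecreasing, and $Q_{ii}\ge\bar D(t_k)$. For $i\ne j$,
\[
\dot Q_{ij}\ge\sum_{l\in\mathcal N_i(t)}Q_{lj}+\sum_{l\in\mathcal N_j(t)}Q_{il}.
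\]
We may assume $\tau\le1$. Call a pair $(i,j)$ good at stage $r$ if $Q_{ij}(t_{k+r})\ge\tau^r\bar D(t_k)$. Diagonal pairs are good, and good pairs remain good.

Consider the spanning tree of the window $[t_{k+r},t_{k+r+1})$. By repeatedly replacing one entry of a pair by its parent, we arrive at a diagonal pair. So, unless all pairs are good at stage $r$, some bad pair is one replacement away from a good pair. The last inequality makes it good at stage $r+1$. Thus all pairs are good at stage $N^2$, and
\[
\bar D(t_{k+N^2})\le\big(1-\tau^{N^2}e^{-2N^3T}\big)\bar D(t_k).
\]
Lemma \ref{BC}, with second moments, gives strong consensus. \epf

\section{Examples}\label{s6}

\textbf{Example 6.1} Take $N=4$, $\sigma=1$ and $a=2$, the parameters of Example 5.2 in \cite{Ni}. Then $m=2$ and $p_2=2$. The density of $Y_2$ is proportional to $(y^2+(1-y)^2)^{-3/2}$, so its second moment diverges only logarithmically. This is enough for Lemma \ref{free}. Theorem \ref{main} says nothing about the particular signal simulated in \cite{Ni}. It shows that the same agents, with the same gain and noise, diverge almost surely under another periodic undirected signal. For $1<a<4/3$, all balanced topologies satisfying (A) give strong consensus, whereas Theorem \ref{directed} provides an unbalanced one which diverges.

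\medskip
\noindent\textbf{Example 6.2} Take $N=100$ and $\sigma=1$. The mean square threshold for balanced topologies is $100/99=1.010101\ldots$. By Remark \ref{complete}, the fixed complete graph gives strong consensus at least for $a<100/97=1.0309\ldots$. Under undirected switching, Corollary \ref{cor} confines the critical gain to
\[
1.01011\le\theta_{100}^{\rm u}\le1.01031 .
\]

\section{Conclusion}\label{s7}

For at least four agents with independent multiplicative noises, and with deterministic, uniformly jointly connected switching, giving up mean square consensus allows only a slightly larger gain in the worst case. The bound $N/(N-1)$ can be raised by an amount of exact order $N^{-2}$ for undirected topologies, and it must be lowered to $1$ for arbitrary digraphs. Several questions are left open: the exact value of $\theta_N^{\rm u}$, the order of $\theta_N^{\rm b}-N/(N-1)$, the case of three agents, and the critical gain when the dwell time and the window length are prescribed.

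\end{document}
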